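# The Price of Calibration in Causal Estimation: Sharp Rates for Propensity Score-Based Estimators over Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating propensity scores is often regarded as a harmless addition to inverse probability weighting (IPW) and double machine learning (DML). We show that it can cost a power of the sample size $N$, and we determine the best rates that remain. We assume bounded outcomes, strict overlap, bounded weights and sample splitting, and we measure calibration over intervals of predicted values. Let the propensity score and the outcome regressions have Hölder smoothness $s$ and $t$ in dimension $d$. If $t<d/2$, the best worst-case error of IPW with calibrated, outcome-free scores is of order $N^{-(s+t)/(2s+d)}$. If $s\vee t<d/2$, the best worst-case error of DML with both nuisance functions calibrated is of order $N^{-(s+t)/(2(s\wedge t)+d)}$. Both rates are slower than $N^{-1/2}$, which unrestricted estimators attain under a uniform design once $s+t>d/2$. The lower bounds hold for all learners. The upper bounds use a sequential procedure that knows the smoothness. We also give histogram learners for which DML is efficient before isotonic calibration of the propensity score and has worst-case coverage tending to zero after it.

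## 1 Introduction

### 1.1 Motivation

Consider a binary treatment $D$, an outcome $Y$ and covariates $X$ that account for all confounding. IPW and DML estimate the average treatment effect from predictions of the propensity score $m(x)=P(D=1\mid X=x)$. The true score satisfies $E[D\mid m(X)]=m(X)$. A fitted score usually does not, and calibration is a post-processing step that restores this property approximately.

Klaassen, Rabenseifner, Kueck and Bach (2025) study four ways of combining calibration with cross-fitting. They prove asymptotic normality when the product of the two nuisance errors is $o(N^{-1/2})$. From their simulations they conclude that calibration, with a suitable split, does not hurt methods that already work. This raises two questions. How far can the guarantee be improved by better learners, calibrators or splits? And is calibration harmless outside the product-rate regime?

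We answer both questions over Hölder classes. Under the assumptions of Section 2, and with calibration error $O(\sqrt{\log N/N})$, the picture is as follows.

| Estimator | Root-$N$ rate attainable if | Best worst-case error below that threshold |
|---|---|---|
| IPW, calibrated outcome-free scores | $t>d/2$ | $N^{-(s+t)/(2s+d)}$ |
| DML, both nuisances calibrated | $s\vee t>d/2$ | $N^{-(s+t)/(2(s\wedge t)+d)}$ |

In particular, no finite smoothness of the propensity score gives calibrated IPW a uniform root-$N$ rate when $t<d/2$. The DML threshold stays the same if only the propensity score is calibrated and the outcome learner predicts at the optimal rate.

The reason is that calibration conflicts with undersmoothing. An undersmoothed score is noisy but nearly unbiased, and its noise averages out in the treatment effect. It can therefore adjust for confounding that is too faint to be located. A calibrated score may leave the base rate only to the extent that it predicts treatment. It must ignore such confounding, which then passes into the estimate in full.

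### 1.2 Related Literature

Ballinari and Bearth (2025), van der Laan et al. (2024a) and Klaassen et al. (2025) give sufficient conditions for DML with calibrated propensity scores. The strongest positive result known to us is that of van der Laan et al. (2024b). They calibrate both nuisance functions and obtain asymptotic normality, under partial orthogonality and further conditions, when one of them is estimated at rate $o(N^{-1/4})$. Over Hölder classes this means $s\vee t>d/2$. We show that no choice of learners lowers this threshold.

Without calibration the threshold is $s+t>d/2$ for regular designs (Robins et al., 2009; Liu et al., 2017). Newey and Robins (2018) develop the use of undersmoothing with sample splitting. The closest negative result is that of McGrath and Mukherjee (2022). They show that first-order estimators of the expected conditional covariance built from wavelet projections need undersmoothing at low regularity. Their bias under prediction-optimal tuning has the exponent in the second row of the table. Their bound concerns one family of learners, whereas ours holds for every calibrated procedure that splits the sample.

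The structure-agnostic bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) apply to all estimators, so they do not separate calibrated from uncalibrated ones. General bias–variance lower bounds are given by Derumigny and Schmidt-Hieber (2023). Gibbs and Tibshirani (2025) and Lu et al. (2026) prove distribution-free sample complexity bounds for calibrated multiaccuracy. These concern the stronger expected calibration error and not treatment effects.

Our proofs build on several known ideas. The aligned bump prior follows Robins et al. (2009). The observation that a calibrated predictor which departs from $1/2$ must correlate with the labels appears in Casacuberta et al. (2025). The upper bound combines defensive forecasting (Vovk et al., 2005), randomization between neighbouring forecasts (Foster, 1999; Okoroafor et al., 2025) and online chaining (Gaillard and Gerchinovitz, 2015). Efficiency through balance over a Donsker class, without calibration, is due to Hirshberg and Wager (2021).

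**Plan of the Paper.** Section 2 defines the procedures and the calibration error. Section 3 states the lower and upper bounds. Section 4 gives examples in which calibration does harm, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Propensity Score Calibration

### 2.1 Setting and Sample Splitting

We observe i.i.d. $W_i=(X_i,D_i,Y_i)\in[0,1]^d\times\{0,1\}\times[0,1]$, $i\le N$. For $a\in\{0,1\}$ put
$$A_{ai}=1\{D_i=a\},\qquad \pi_a(x)=P(D=a\mid X=x),\qquad g_a(x)=E[Y\mid D=a,X=x].$$
Thus $m=\pi_1$, and the target is $\theta=E[g_1(X)-g_0(X)]$.

Let $H^\alpha(L)$ be the Hölder ball of smoothness $\alpha>0$ and radius $L$, with $H^1$ meaning Lipschitz. Fix $L\ge2$, $0<\epsilon\le1/4$ and $0<\epsilon_0\le\epsilon/2$. The model $\mathcal P(s,t)$ consists of all laws with
$$m\in H^s(L),\qquad \epsilon\le m\le1-\epsilon,\qquad g_0,g_1\in H^t(L).$$
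Its submodel with uniform $X$ is $\mathcal P_u(s,t)$.

For an array $T=(T_i)_{i\le N}$ write
$$\mathbb E_NT=N^{-1}\sum_iT_i,\qquad \bar ET=E\,\mathbb E_NT,\qquad \|T\|=(\bar ET^2)^{1/2}.$$
In these expressions, functions of $x$ are evaluated at $X_i$. Let $\tau_\alpha=N^{-\alpha/(2\alpha+d)}$ be the optimal regression rate on $H^\alpha(L)$. Constants never depend on $N$ or $P$.

A *procedure* assigns to each unit predictions $p_{ai}\in[\epsilon_0,1]$ of $\pi_a(X_i)$ and $q_{ai}\in[0,1]$ of $g_a(X_i)$. It may use external randomness. It returns
$$\hat\theta=\mathbb E_N\Big[q_1+\frac{A_1(Y-q_1)}{p_1}\Big]-\mathbb E_N\Big[q_0+\frac{A_0(Y-q_0)}{p_0}\Big].\tag{1}$$
IPW is the case $q\equiv0$. We allow both a single score, $p_0=1-p_1$, and separate scores for the two arms. Let $\theta^*$ denote (1) with the true $\pi_a$ and $g_a$. We call $\hat\theta$ *efficient* if $E|\hat\theta-\theta^*|=o(N^{-1/2})$.

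**Assumption 1 (Sample splitting).** One of the following holds.

(i) The predictions for unit $i$ depend only on $X_i$, on $(W_j)_{j\ne i}$ and on external randomness.

(ii) The sample is partitioned, independently of the data, into a bounded number $K$ of folds $I_k$. For $i\in I_k$,
$$p_{ai}=f_{ak}(U_{ak}(X_i)),\qquad q_{ai}=f'_{ak}(V_{ak}(X_i)).$$
The real-valued scores $U_{ak},V_{ak}$ are fitted without fold $I_k$. The maps $f_{ak},f'_{ak}$ are nondecreasing and may depend on the whole sample.

Part (i) covers leave-one-out and sequential predictions. Part (ii) covers the four schemes in Algorithms 2–5 of Klaassen et al. (2025):

- *Nested* calibration uses a fixed fraction of the training folds, held out from the learner.
- *Fold-wise* calibration uses each evaluation fold itself.
- *Two-fold* calibration does the same with a separate two-fold partition for the propensity score. Here the folds in (ii) are the common refinement of the two partitions.
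- *Pooled* calibration uses all cross-fitted predictions together.

**Lemma 1.** Put $R_a=\mathbb E_N[(\pi_a/p_a-1)(g_a-q_a)]$. Then
$$\hat\theta-\theta=R_1-R_0+\Xi,$$
where $E\Xi=0$ under Assumption 1(i) and $E|\Xi|\lesssim N^{-1/2}$ under Assumption 1(ii).

### 2.2 Calibration Error and Calibration Methods

We use the cutoff calibration error of Rossellini et al. (2025), with the expectation also taken over the training data.

**Definition 1.** With suprema over $a\in\{0,1\}$ and over intervals $I$, let
$$\Gamma_p=\sup\big|\bar E[(\pi_a-p_a)1\{p_a\in I\}]\big|,\qquad \Gamma_q=\sup\big|\bar E[\pi_a(g_a-q_a)1\{q_a\in I\}]\big|.$$

For cross-fitted predictions, $\Gamma_p$ is at most the mean $L_1$ or $L_2$ calibration error. Lower bounds stated with $\Gamma_p$ therefore also hold under those stronger notions.

If $\phi$ is monotone and $|\phi|\le B$, then $\phi=\int_0^B(1\{\phi>y\}-1\{\phi<-y\})\,dy$. Hence
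$$\big|\bar E[(\pi_a-p_a)\phi(p_a)]\big|\le2B\,\Gamma_p.\tag{2}$$

**Lemma 2 (Isotonic regression).** Take any learners and any of the four schemes.

(a) Isotonic calibration of the propensity scores, clipped to $[\epsilon_0,1]$ or to $[\epsilon_0,1-\epsilon_0]$, gives $\Gamma_p\lesssim N^{-1/2}$.

(b) Isotonic calibration of the outcome predictions within each arm gives $\Gamma_q\lesssim N^{-1/2}$.

(c) In the last three schemes, omitting the clipping at $\epsilon_0$ changes $\hat\theta$ by $O(N^{-1/2})$ in $L_1$.

For an independent calibration sample, the bound on the calibration error is essentially Proposition 5.1 of Rossellini et al. (2025).

## 3 Limits of Calibration for IPW and Double Machine Learning

### 3.1 Lower Bounds

**Theorem 1.** Let a sequence of procedures satisfy Assumption 1. Suppose that one of the following holds, with all orders uniform over $\mathcal P_u(s,t)$.

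(a) *Calibrated IPW.* We have $t<d/2$ and $q\equiv0$, the scores $p$ do not use the outcomes, and $\Gamma_p=o(\tau_s)$. Put
$$r_N=N^{-(s+t)/(2s+d)}.$$

(b) *Both nuisances calibrated.* We have $s\vee t<d/2$ and $\Gamma_p+\Gamma_q=o(r_N)$, where
$$r_N=N^{-(s+t)/(2(s\wedge t)+d)}.$$

(c) *Calibrated propensity score and a rate-optimal outcome learner.* We have $s\vee t<d/2$, $\max_a\|q_a-g_a\|=O(\tau_t)$ and $\Gamma_p=o(r_N)$, where
$$r_N=N^{-((s\vee t)+t)/(2t+d)}.$$

Then
$$\liminf_{N\to\infty}\ r_N^{-1}\sup_{P\in\mathcal P_u(s,t)}(E\hat\theta-\theta)>0.$$
Under Assumption 1(ii), for every $\zeta\in(0,1)$ there is also a $c>0$ with
$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal P_u(s,t)}P(\hat\theta-\theta\ge c\,r_N)\ge1-\zeta.$$

In each case $\sqrt N\,r_N$ grows as a power of $N$. By Lemma 2, the calibration conditions therefore hold for isotonic regression under all four schemes. The summands in (1) are bounded, so the usual Wald interval has length $O(N^{-1/2})$. Under Assumption 1(ii) its worst-case coverage tends to zero. Averaging over repeated random splits leaves the bias unchanged.

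**Remark 1.** In case (a), the calibration error only needs to be of smaller order than the optimal estimation error $\tau_s$.

**Remark 2 (Platt scaling).** Platt scaling need not make $\Gamma_p$ small. Theorem 1 nevertheless holds, with the condition on $\Gamma_p$ removed, for a single score obtained by fold-wise, two-fold or pooled Platt scaling. We mean here that the logistic likelihood is maximized subject to a nonnegative slope and to fitted values in $[\epsilon_0,1-\epsilon_0]$.

### 3.2 Matching Upper Bounds

The following procedure treats the sample as a sequence. Its forecasters are constructed in Lemmas S2 and S3. They are randomized and use $s,t,L,\epsilon$ and $N$.

**Algorithm 1 (Sequential calibration).** For $i=1,\dots,N$:

1. From $W_1,\dots,W_{i-1}$ and $X_i$, forecast the smoother nuisance function, subject to tests of calibration and accuracy.
2. Forecast the other nuisance function subject to tests of the same two kinds, and to tests that its residuals are orthogonal to the possible errors of the first forecast.
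3. Reveal $(D_i,Y_i)$.

Return (1). For IPW, replace Step 1 by $q\equiv0$.

**Theorem 2.** For all $s,t>0$, Algorithm 1 satisfies Assumption 1(i) and uses a single score. Uniformly over $\mathcal P(s,t)$, it has $\Gamma_p\lesssim\sqrt{\log N/N}$ and $\|p_1-m\|\lesssim\tau_s$, and the following bounds hold.

(a) The IPW version has outcome-free scores, and
$$E|\hat\theta-\theta|\lesssim\begin{cases}N^{-(s+t)/(2s+d)},&t<d/2,\\ N^{-1/2}\log N,&t=d/2,\\ N^{-1/2},&t>d/2.\end{cases}$$

(b) The DML version has $\Gamma_q\lesssim\sqrt{\log N/N}$ and $\|q_a-g_a\|\lesssim\tau_t$. It is efficient if $s\vee t>d/2$. Otherwise
$$E|\hat\theta-\theta|\lesssim\begin{cases}N^{-(s+t)/(2(s\wedge t)+d)},&s\vee t<d/2,\\ N^{-1/2}\log N,&s\vee t=d/2.\end{cases}$$

Thus the rates in Theorem 1(a) and (b) are exact up to constants. In Theorem 1(c) the threshold $d/2$ is exact, and so is the rate when $t\le s$. Theorem 2 needs no condition on the law of $X$.

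## 4 Examples in Which Calibration Does Harm

We now keep the learners fixed and compare the estimator before and after calibration.

### 4.1 Learners

Use cross-fitting with a fixed number $K\ge2$ of equal folds, and split each training set into halves. Fix $\lambda\in(0,1)$ and $\nu\in\{0,1\}$. Partition $[0,1]^d$ into $J\asymp N^\lambda$ equal dyadic cubes. Suppose cube $j$ contains $n_j$ units from the first half, of which $n_{aj}$ are in arm $a$. On that cube predict
$$\hat p_a=\frac{n_{aj}+1}{n_j+1+\nu},\qquad\text{clipped to }[\epsilon_0,1-\epsilon_0].$$
For $\nu=1$ this is a single score, and for $\nu=0$ it is arm-specific.

For DML, fit $\hat q_a$ on the second half by averaging the arm-$a$ outcomes within $\asymp N^{d/(2t+d)}$ equal dyadic cubes. Use $1/2$ in empty cubes. For IPW, put $\hat q_a=0$.

### 4.2 Findings

**Theorem 3 (Before calibration).** Let $s,t\le1$ and $d/(2s+2t)<\lambda<1$. The following hold uniformly over $\mathcal P_u(s,t)$.

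(a) IPW satisfies $E|\hat\theta-\theta|\lesssim N^{-1/2}$ if $\nu=0$, or if $\nu=1$ and $\lambda\le1/2$.

(b) Let $s<d/2$. Then $\|q_a-g_a\|\lesssim\tau_t$. DML is efficient if $\nu=0$, or if $\nu=1$ and $\lambda<1/2+t/(2t+d)$.

When $s\vee t<d/2$, Theorem 1(c) applies to these DML estimators once the propensity scores are calibrated by isotonic regression, under any of the four schemes. Two instances follow.

| Setting | Before calibration | Worst-case bias after calibration |
|---|---|---|
| $d=3$, $s=t=1$, $\nu=0$, $\lambda=4/5$ | efficient | $\gtrsim N^{-2/5}$ |
| $d=1$, $s=t=2/5$, $\nu=1$, $\lambda=2/3$ | efficient | $\gtrsim N^{-4/9}$ |

So none of the four schemes makes calibration harmless in general. This does not contradict the theorems of Klaassen et al. (2025), because these learners do not meet their product-rate condition.

For IPW the harm also occurs at one fixed, smooth law.

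**Theorem 4.** Let $d=1$, let $X$ be uniform, and let $m(x)=g_0(x)=g_1(x)=(1+2x)/4$. Take $\nu=0$ and $1/2<\lambda<1$. Then uncalibrated IPW satisfies $E|\hat\theta-\theta|\lesssim N^{-1/2}$.

Now pass its scores through any nondecreasing maps into $[\epsilon_0,1]$, possibly depending on the data and the fold, such that $\Gamma_p=o(N^{\lambda-1})$. Fold-wise and pooled isotonic calibration qualify. Then
$$E\hat\theta-\theta\gtrsim N^{\lambda-1}.$$

As $\lambda$ approaches one, calibration turns a root-$N$ rate into an arbitrarily slow power of $N$.

## 5 Discussion

Calibration can repair a distorted score, and it can weaken the product-rate condition to $s\vee t>d/2$. Within our assumptions it can go no further. In the region $s\vee t<d/2<s+t$, it can destroy root-$N$ inference that was available without it.

The results have the following limits.

- Theorem 1 is a worst-case statement, and its least favourable propensity scores approach a constant. We prove harm at a fixed law only for IPW with arm-specific scores.
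- We make no claim about outcome predictions that are neither calibrated nor rate-optimal, or about Venn–Abers predictors unless they meet the calibration conditions.
- A logarithmic gap remains at the thresholds. The exact rate in case (c) is open for $t>s$.
- Algorithm 1 enumerates nets and is not meant for computation. We do not know whether isotonic calibration of some learner attains the same rates, or whether they are attainable under stronger notions of calibration.

## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Ballinari, D. and Bearth, N. (2025). Improving the finite sample estimation of average treatment effects using double/debiased machine learning with propensity score calibration. Preprint.
- Casacuberta, S., Gopalan, P., Kanade, V. and Reingold, O. (2025). How global calibration strengthens multiaccuracy. arXiv:2504.15206.
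- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51.
- Foster, D. P. (1999). A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior* 29.
- Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.
- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Klaassen, S., Rabenseifner, J., Kueck, J. and Bach, P. (2025). Calibration strategies for robust causal estimation. arXiv:2503.17290.
- Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
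- Lu, J., Noarov, G. and Roth, A. (2026). Calibrated multiaccuracy: deterministic and randomized sample complexity. arXiv:2611.03305.
- McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- Rossellini, R., Soloff, J. A., Barber, R. F., Ren, Z. and Willett, R. (2025). Can a calibration metric be both testable and actionable? arXiv:2502.19851.
- van der Laan, L., Lin, Z., Carone, M. and Luedtke, A. (2024a). Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.
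- van der Laan, L., Luedtke, A. and Carone, M. (2024b). Doubly robust inference via calibration. arXiv:2411.02771.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

# Supplementary Material

We use two results from van der Vaart and Wellner (1996).

**(VC)** For a VC-subgraph class of functions bounded by one, $E\sup_f|\sum_{i\le n}(f(W_i)-Ef(W))|\le C\sqrt n$. The constant depends only on the VC index (Theorems 2.6.7 and 2.14.1).

**(Entropy)** For $\delta\le1$, every subset of $H^\beta(L)$ has a sup-norm $\delta$-net, made of its own elements, of log-cardinality at most $C\delta^{-d/\beta}$ (Theorem 2.7.1).

## S1 Proofs for Section 2

**Lemma S1.** Let $|\xi(W)|\le1$ and $E[\xi\mid X]=0$. Let $\phi,\chi$ be monotone with values in $[0,1]$. Then $\mathbb E_N[\xi\,\phi(p_a)\chi(q_a)]$ has mean zero under Assumption 1(i) and $L_1$ norm $O(N^{-1/2})$ under Assumption 1(ii). The bound $p_a\ge\epsilon_0$ is not needed.

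*Proof.* Under (i), condition the $i$th term on $X_i$, the other observations and the external randomness.

Under (ii), condition on the data outside fold $k$ and on the external randomness. On that fold, $\phi(p_a)$ is a monotone $[0,1]$-valued function of $U_{ak}$, hence an average of indicators of half-lines. The same holds for $\chi(q_a)$ and $V_{ak}$. The sum over the fold is therefore at most, in absolute value,
$$\sup_Q\Big|\sum_{i\in I_k}\xi(W_i)\,1\{(U_{ak},V_{ak})(X_i)\in Q\}\Big|,$$
where $Q$ ranges over products of intervals. Apply (VC) and sum over the folds. ∎

**Proof of Lemma 1.** Dropping the index $a$,
$$q+\frac{A(Y-q)}p-g=\Big(\frac\pi p-1\Big)(g-q)+\frac{AY-\pi g}{p}-\frac{(A-\pi)q}{p}.$$
Apply Lemma S1 with $\phi(p)=\epsilon_0/p$ to the last two terms. The remaining part of $\Xi$ is the centred average $\mathbb E_N[g_1-g_0]-\theta$. ∎

**Proof of Lemma 2.** Let $(A,Z)=(1,A_a)$ for the propensity score and $(A,Z)=(A_a,Y)$ for the outcome. Let $z=f(U)$ be the unclipped isotonic predictions. An isotonic fit equals the mean response on each of its level sets. Hence $A(Z-z)1\{z\in I\}$ sums to zero over each calibration sample. In the last three schemes these samples partition the data, so $\mathbb E_N[A(Z-z)1\{z\in I\}]=0$.

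In the nested scheme, write
$$A(Z-f(U))1\{f(U)\in I\}=AZ\,1\{U\in I'\}-\int_0^1A\,1\{U\in I'_y\}\,dy$$
with intervals $I'$ and $I'_y$. Condition on the training data of $U$. By (VC), the averages of this function over the calibration sample and over the evaluation fold are both within $O(N^{-1/2})$ of its population mean, in $L_1$ and uniformly in $f$. The first average is zero.

In all schemes, therefore, $|\bar E[A(Z-z)1\{z\in I\}]|\lesssim N^{-1/2}$. Both $1\{z\in I\}$ and $z1\{z\in I\}$ are differences of two monotone $[0,1]$-valued functions of $z$. By Lemma S1 we may replace $AZ$ and $A$ by their conditional means given $X$, at a cost $O(N^{-1/2})$. This proves (b), and it proves (a) before clipping.

Clipping moves a prediction towards $\pi_a$ without crossing it. The mean absolute change is thus at most twice the unclipped $\Gamma_p$. Preimages of intervals under clipping are intervals, so (a) follows.

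For (c), averaging over level sets gives, with $0/0=0$,
$$\mathbb E_N[A_az^{-1}1\{z<\epsilon_0\}]\le\mathbb E_N1\{z<\epsilon_0\}.$$
The right side has mean at most $(\epsilon-\epsilon_0)^{-1}\bar E[(\pi_a-z)1\{z<\epsilon_0\}]\lesssim N^{-1/2}$. ∎

## S2 Proofs for Section 3

### Proof of Theorem 1

**Step 1: The prior.** Put $(\alpha,s')=(s,s)$ in case (a), $(s\wedge t,s)$ in case (b), and $(t,s\vee t)$ in case (c). In every case $r_N=N^{-(s'+t)/(2\alpha+d)}$.

Fix $M\ge1$ and define $h$ by $1/h=\lceil MN^{1/(2\alpha+d)}\rceil$. Constants $C$ below do not depend on $M$, and limits are taken with $M$ fixed.

Choose a smooth $b$ with compact support in $(0,1)^d$, with $0\le b\le1$ and $b_2:=\int b^2>0$. Partition $[0,1]^d$ into cubes of side $h$ with lower corners $x_j$. For signs $\sigma_j\in\{-1,1\}$ let
$$B_\sigma(x)=\sum_j\sigma_j\,b\Big(\frac{x-x_j}h\Big),\qquad\rho=c_0h^{s'},\qquad\eta=c_0h^t.$$
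Under $P_\sigma$, $X$ is uniform, $Y$ is binary and $m=\tfrac12+\rho B_\sigma$. The outcome regressions are
$$(g_1,g_0)=\big(\eta(1+B_\sigma),\,0\big)\ \text{ in (a)},\qquad(g_1,g_0)=\big(\tfrac12+\eta B_\sigma,\,\tfrac12\big)\ \text{ in (b) and (c)}.$$

The $H^\gamma$ norm of $B_\sigma$ is $O(h^{-\gamma})$. So a small constant $c_0\le1/4$ ensures $P_\sigma\in\mathcal P_u(s,t)$. For fixed $M$ we have $\rho\eta\asymp r_N$, and $\Gamma_p=o(\rho)$ in all three cases.

Draw the signs independently and uniformly. From now on, expectations and norms include this draw, and $\Gamma_p,\Gamma_q$ denote maxima over $\sigma$.

**Step 2: No statistic correlates with $B_\sigma$.** Let $\mathcal F$ be generated by the external randomness and the sample, leaving out the outcomes in case (a). We claim that for large $N$, every $\mathcal F$-measurable array $T$ satisfies
$$E\big|\mathbb E_N[B_\sigma T]\big|\le\kappa\|T\|,\qquad\kappa=CM^{-\alpha-d/2}.\tag{3}$$

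The likelihood factorizes over cubes, so the signs are independent given $\mathcal F$. Put $\bar\sigma_j=E[\sigma_j\mid\mathcal F]$, and let $n_j$ be the number of units in cube $j$. Given the covariates, let $f_\pm$ be the mass functions of the data in that cube under $\sigma_j=\pm1$, again without outcomes in case (a). Then
$$E[\bar\sigma_j^2\mid X_1,\dots,X_N]=\sum\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le Cn_jh^{2\alpha}.$$
The last step uses subadditivity of squared Hellinger distance over independent units. For one unit, all masses are at least $1/16$ and change by $O(h^\alpha)$ with the sign.

Write $\mathbb E_N[B_\sigma T]=\sum_j\sigma_jS_j$ with $\mathcal F$-measurable $S_j$. By Cauchy–Schwarz, $S_j^2\le n_jN^{-2}\sum_{i\text{ in cube }j}T_i^2$. Therefore
$$E\Big[\Big(\sum_j\sigma_jS_j\Big)^2\,\Big|\,\mathcal F\Big]\le\Big(\sum_j\bar\sigma_jS_j\Big)^2+\sum_jS_j^2\le\Big(\sum_j\frac{n_j\bar\sigma_j^2}N+\max_j\frac{n_j}N\Big)\mathbb E_NT^2.$$

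For large $N$ we have $E\sum_jn_j^2\le2N^2h^d$. The first term in the last bracket thus has mean at most $CNh^{2\alpha+d}\le CM^{-2\alpha-d}$. The second has mean at most $(2h^d)^{1/2}\to0$. Taking square roots and applying Cauchy–Schwarz gives (3).

**Step 3: Calibrated scores stay near $1/2$.** Write $p_a=\tfrac12+u_a+\tilde u_a$, where $u_a$ is the truncation of $p_a-\tfrac12$ to $[-\rho,\rho]$. Recall that $|\pi_a-\tfrac12|\le\rho$. On $\{p_a>\tfrac12+\rho\}$ we therefore have $0\le\tilde u_a\le p_a-\pi_a$, and the symmetric bound holds on $\{p_a<\tfrac12-\rho\}$. Hence $\bar E|\tilde u_a|\le2\Gamma_p$.

Next, $u_a$ is a monotone function of $p_a$ bounded by $\rho$. By (2) and (3),
$$\|u_a\|^2\le\bar E[(p_a-\tfrac12)u_a]\le\bar E[(\pi_a-\tfrac12)u_a]+2\rho\Gamma_p\le\kappa\rho\|u_a\|+2\rho\Gamma_p.$$
Since $\Gamma_p=o(\rho)$, for large $N$ we obtain
$$\|u_a\|\le2\kappa\rho,\qquad\bar E|\tilde u_a|\le2\Gamma_p.\tag{4}$$

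Put $e_a=\pi_a/p_a-1$. It is bounded, and
$$|e_a-(2\pi_a-1)|=\frac{2\pi_a|p_a-\frac12|}{p_a}\le C(|u_a|+|\tilde u_a|).\tag{5}$$

**Step 4: The confounding bias remains.** In case (a), $R_0=0$ and $R_1=\eta\,\mathbb E_N[e_1(1+B_\sigma)]$. By (4), (5), and (3) with $T=1$,
$$E\big|R_1-2\rho\eta\,\mathbb E_NB_\sigma^2\big|\le C\kappa\rho\eta+C\eta\Gamma_p.$$

In cases (b) and (c), write $q_a=\tfrac12+v_a+\tilde v_a$ as follows.

- In (b), let $v_a$ be the truncation of $q_a-\tfrac12$ to $[-\eta,\eta]$. The first argument of Step 3, with $\pi_a\ge1/4$, gives $\bar E|\tilde v_a|\le8\Gamma_q=o(\rho\eta)$.
- In (c), let $\tilde v_a=0$. Then $\|v_a\|\le\eta+C\tau_t$, and $\tau_t\le(2Mh)^t$.

In both cases $\|v_a\|\le CM^\alpha\eta$ and $|g_a-\tfrac12-v_a|\le1$. Now decompose
$$\begin{aligned}R_a={}&\mathbb E_N[(2\pi_a-1)(g_a-\tfrac12)]-\mathbb E_N[(2\pi_a-1)v_a]\\&+\mathbb E_N[(e_a-2\pi_a+1)(g_a-\tfrac12-v_a)]-\mathbb E_N[e_a\tilde v_a].\end{aligned}$$
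The first term equals $2\rho\eta\,\mathbb E_NB_\sigma^2$ for $a=1$ and zero for $a=0$. By (3)–(5), the other three have $L_1$ norms at most
$$2\rho\kappa\|v_a\|,\qquad C\kappa\rho(\eta+\|v_a\|)+C\Gamma_p,\qquad C\bar E|\tilde v_a|.$$

We have $\kappa M^\alpha=CM^{-d/2}$, and $\mathbb E_NB_\sigma^2\to b_2$ in $L_1$. So in all three cases
$$E\big|R_1-R_0-2b_2\rho\eta\big|\le\big(CM^{-d/2}+o(1)\big)\rho\eta.\tag{6}$$

**Step 5: Conclusion.** Choose $M$ so that $CM^{-d/2}\le\zeta b_2/2$. Since $N^{-1/2}=o(\rho\eta)$, Lemma 1 and (6) show that the bias, averaged over $\sigma$, is at least $b_2\rho\eta$ for large $N$.

Under Assumption 1(ii), (6) also holds with $\hat\theta-\theta$ in place of $R_1-R_0$. Markov's inequality then gives
$$P(\hat\theta-\theta<b_2\rho\eta)\le\zeta/2+o(1).$$
Both claims follow, because a maximum over $\sigma$ is at least the average. ∎

### Proof of Remark 2

Only (4) needs a new argument. Let $\ell_i=\operatorname{logit}p_{1i}$. Shrinking both Platt coefficients towards zero preserves the constraints. The first-order condition therefore gives $\mathbb E_N[(D-p_1)\ell]\ge0$.

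On each fold, $\ell$ lies in the span of the constant vector and the score vector. Condition on the covariates of that fold and on the data outside it. The span is then fixed, and the projection of $(D_i-m(X_i))_i$ onto it has expected squared length at most one. Hence $\bar E[(D-m)\ell]\le(K/N)^{1/2}\|\ell\|$.

On the permitted range, $(p_1-\tfrac12)\ell\ge c\ell^2$. With (3),
$$c\|\ell\|^2\le\bar E[(p_1-\tfrac12)\ell]\le\bar E[(D-\tfrac12)\ell]\le\big(\kappa\rho+(K/N)^{1/2}\big)\|\ell\|.$$
As $N^{-1/2}=o(\rho)$, we get $\|p_a-\tfrac12\|\le\|\ell\|/4\le C\kappa\rho$. Steps 4 and 5 now apply with $u_a=p_a-\tfrac12$ and $\tilde u_a=0$. ∎

### A calibrated forecaster

Consider $N\ge2$ rounds. In round $i$ the forecaster has information $\mathcal G_i$, which contains the past and $X_i$. It draws a forecast $z_i$ from a grid $G$ of $N+1$ equally spaced points running from $z_-$ to $z_+$, where $[z_-,z_+]\subset[0,1]$.

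Then $(A_i,Z_i)\in\{0,1\}\times[0,1]$ is revealed. Given $\mathcal G_i$, it is independent of the draw, and
$$E[A_i\mid\mathcal G_i]=\pi(X_i)\ge\epsilon,\qquad E[A_iZ_i\mid\mathcal G_i]=\pi(X_i)\mu(X_i),\qquad z_-\le\mu\le z_+.$$
The functions $\pi$ and $\mu$ are unknown. A *test* $\phi$ is a sequence of $\mathcal G_i$-measurable functions $\phi_i:G\to[-\tfrac12,\tfrac12]$.

**Lemma S2.** Take finitely many tests, with positive weights $w_\phi$ that sum to at most one. There are a forecaster and a random variable $\Lambda$ with $E\Lambda\le2$ such that, for every test,
$$\Big|\sum_iA_i\phi_i(z_i)(Z_i-z_i)\Big|\le\sum_iA_i\phi_i(z_i)^2+\log(1/w_\phi)+\Lambda.\tag{7}$$

*Proof.* Replace each test by the pair $\pm\phi$, each with weight $w_\phi/2$. Put
$$\mathcal K_i^\phi=\prod_{j\le i}\big(1+A_j\phi_j(z_j)(Z_j-z_j)\big),\qquad\mathcal K_i=\sum_\phi\frac{w_\phi}2\mathcal K_i^\phi.$$
Then $\mathcal K_0\le1$ and $\mathcal K_i-\mathcal K_{i-1}=A_iS(z_i)(Z_i-z_i)$, where
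$$S(z)=\sum_\phi\frac{w_\phi}2\mathcal K^\phi_{i-1}\phi_i(z),\qquad|S|\le\mathcal K_{i-1}.$$

If $S(z_-)\le0$, forecast $z_-$. Otherwise, if $S(z_+)\ge0$, forecast $z_+$. In both cases the increment has nonpositive conditional mean.

In the remaining case there are adjacent grid points $z<z'$ with $S(z)>0\ge S(z')$. Randomize between them so that $E[S(z_i)\mid\mathcal G_i]=0$. The increment then has conditional mean
$$\pi(X_i)\,E[S(z_i)(z-z_i)\mid\mathcal G_i]\le\mathcal K_{i-1}/N.$$

Thus $E\mathcal K_N\le e$. By Jensen's inequality, $\Lambda=\log(2\mathcal K_N)$ has mean at most 2. Finally, $\log\mathcal K_N^{\pm\phi}\le\log(1/w_\phi)+\Lambda$, and $\log(1+x)\ge x-x^2$ for $|x|\le\tfrac12$. This gives (7). ∎

**Lemma S3.** Fix $\alpha,\beta,L'>0$. Let $\omega$ be a known function on $G$, and let $c_i$ be $\mathcal G_i$-measurable side values, both bounded by a constant. Let either $\delta_0=1$, or $\delta_0=\tau_\beta$ with $\beta\ge\alpha$. There is a forecaster such that, whenever $\mu\in H^\alpha(L)$:

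(i) $E\sup_I|\mathbb E_N[A(Z-z)1\{z\in I\}]|\lesssim\sqrt{\log N/N}$.

(ii) $\|z-\mu\|\lesssim\tau_\alpha$.

(iii) For every $f\in H^\beta(L')$ with $\|f-c\|\lesssim\delta_0$,
$$E\big|\mathbb E_N[A\,\omega(z)(f-c)(Z-z)]\big|\lesssim\begin{cases}N^{-(\alpha+\beta)/(2\alpha+d)},&\beta<d/2,\\N^{-1/2}\log N,&\beta=d/2,\\N^{-1/2}\delta_0^{1-d/(2\beta)},&\beta>d/2.\end{cases}$$

Property (iii) can be arranged for two pairs $(\omega,c)$ at once.

*Proof.* We apply Lemma S2 to the following groups of tests. The weight of each group is spread equally over its members.

*Calibration tests, of weight $1/4$.* Use $\gamma1\{z\in I\}$ with $\gamma=\frac12\sqrt{\log N/N}$, for the at most $(N+1)^2$ intervals of $G$. Dividing (7) by $N\gamma$ gives (i).

*Accuracy tests, of weight $1/4$.* Use $(\mu'(X_i)-z)/4$, where $\mu'$ ranges over a $\tau_\alpha$-net of the $[0,1]$-valued members of $H^\alpha(L)$. The net has log-cardinality $O(\tau_\alpha^{-d/\alpha})=O(N\tau_\alpha^2)$. Taking expectations in (7) gives
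$$\tfrac14\bar E[\pi(\mu'-z)(\mu-z)]\le\tfrac1{16}\bar E[\pi(\mu'-z)^2]+C\tau_\alpha^2.$$
Choose $\mu'$ within $\tau_\alpha$ of $\mu$, and use $2(\mu'-z)(\mu-z)\ge(\mu'-z)^2-(\mu'-\mu)^2$. This gives $\bar E[\pi(\mu'-z)^2]\lesssim\tau_\alpha^2$, and (ii) follows.

*Balance tests at level $j$, of weight $2^{-j-2}$.* Put $\delta_j=2^{-j}\delta_0$ and $H_j=\delta_j^{-d/\beta}$. Let $j^*$ be the first $j\ge0$ with $\delta_j\le N^{-\beta/(2\alpha+d)}$. The assumption on $\delta_0$ gives $\delta_{j^*}\asymp N^{-\beta/(2\alpha+d)}$, so $H_j\lesssim N$ for $j\le j^*$.

For $f\in H^\beta(L')$, let $f_j$ be its nearest element in a $\delta_j$-net. Put
$$\Delta_0=f_0(X_i)-c_i,\qquad\Delta_j=(f_j-f_{j-1})(X_i)\quad(1\le j\le j^*).$$
At level $j$, use all tests $\gamma_j\omega(z)\Delta_j$ that arise as $f$ varies, for both pairs $(\omega,c)$, with
$$\gamma_j=c_*\sqrt{H_j/N}\,/\delta_j.$$

For a small constant $c_*$ these tests are bounded by $\tfrac12$. For $j\ge1$ this follows from $|\Delta_j|\le3\delta_j$. For $j=0$ it holds because $\Delta_0$ is bounded and $\delta_0\ge\tau_\beta$ implies $\gamma_0\le c_*$.

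Since $H_j\ge2^{jd/\beta}$, each test at level $j$ has $\log(1/w_\phi)\lesssim H_j$. For $f$ as in (iii) we have $\|\Delta_j\|\lesssim\delta_j$ for every $j$. So (7) gives
$$E\big|\mathbb E_N[A\omega(z)\Delta_j(Z-z)]\big|\lesssim\gamma_j\delta_j^2+\frac{H_j}{N\gamma_j}\lesssim N^{-1/2}\delta_j^{1-d/(2\beta)}.$$

Now $f-c=\sum_{j\le j^*}\Delta_j+(f-f_{j^*})$. For the last piece, split $Z-z=(Z-\mu)+(\mu-z)$. The first part gives an average of martingale differences, and the second is controlled by (ii). Their contribution is
$$\lesssim\delta_{j^*}(N^{-1/2}+\tau_\alpha)\asymp N^{-(\alpha+\beta)/(2\alpha+d)}\asymp N^{-1/2}\delta_{j^*}^{1-d/(2\beta)}.$$
The total is $\lesssim N^{-1/2}\sum_{j\le j^*}\delta_j^{1-d/(2\beta)}$, which proves (iii). ∎

### Proof of Theorem 2

For the propensity forecaster take $(A,Z,\mu)=(1,D,m)$ on $[\epsilon,1-\epsilon]$, and set $p_1=z$ and $p_0=1-z$. For the outcome forecaster of arm $a$ take $(A,Z,\mu)=(A_a,Y,g_a)$ on $[0,1]$, and set $q_a=z$. The forecaster that moves first uses $\omega=0$.

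All forecasts precede $(D_i,Y_i)$. Hence Assumption 1(i) holds, and Lemma S3(i) and (ii) give the calibration and accuracy claims.

(a) Use the identity
$$\frac{A_aY}{p_a}=g_a+\frac{A_a(Y-g_a)}{p_a}+\frac{(A_a-p_a)g_a}{p_a}.$$
The first two terms average to $Eg_a(X)$, up to $O(N^{-1/2})$ in $L_1$. For the third, note that $A_a-p_a=\pm(D-z)$. Apply Lemma S3(iii) with $(\alpha,\beta)=(s,t)$, $f=g_a$, $c=0$, $\delta_0=1$, and $\omega(z)=1/z$ or $1/(1-z)$. No test involves the outcomes.

(b) Dropping the index $a$, the difference between the summands of $\hat\theta$ and $\theta^*$ has the two representations
$$A\Big(\frac1p-\frac1\pi\Big)(Y-g)+\frac{(A-p)(g-q)}p=\frac{(A-\pi)(g-q)}\pi-A\Big(\frac1\pi-\frac1p\Big)(Y-q).\tag{8}$$
On either side, the first term is a martingale difference. By Lemma S3(ii), its average is $O(N^{-1/2}\tau_{s\wedge t})$ in $L_2$.

If $s\le t$, forecast the outcomes first and use the left side of (8). Apply Lemma S3(iii) to the propensity forecaster with $(\alpha,\beta)=(s,t)$, $f=g_a$, $c=q_a$, $\delta_0=\tau_t$, and $\omega$ as in (a).

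If $t<s$, forecast the propensity score first and use the right side of (8). Apply Lemma S3(iii) to each outcome forecaster with $(\alpha,\beta)=(t,s)$, $f=1/\pi_a$, $c=1/p_a$, $\delta_0=\tau_s$ and $\omega=1$. By strict overlap, $1/\pi_a\in H^s(L')$ for a constant $L'$.

In both cases, $\|f-c\|\lesssim\delta_0$ follows from the accuracy of the first forecaster. The three bounds in Lemma S3(iii), with $\beta=s\vee t$, now bound $E|\hat\theta-\theta^*|$ up to an $o(N^{-1/2})$ term. The third of them is $o(N^{-1/2})$ because $\delta_0\to0$. Finally, $E|\theta^*-\theta|\lesssim N^{-1/2}$. ∎

## S3 Proofs for Section 4

### Proof of Theorem 3

We use the identity
$$E\frac1{S+1}=\frac{1-(1-v)^{n+1}}{(n+1)v},\qquad S\sim\operatorname{Bin}(n,v).\tag{9}$$

Fix a fold and an arm, and put $r=g_a-\hat q_a$. Consider a cube of side $h'$ of the outcome learner that contains $n'$ arm-$a$ units. There the mean squared error is $\lesssim h'^{2t}+1/(n'+1)$. By (9), $E\int r^2\lesssim\tau_t^2$. Put $\delta=\tau_t$ for DML and $\delta=1$ for IPW, so that $E\int r^2\lesssim\delta^2$ in both cases.

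In (b), $\lambda>d/(2s+2t)>d/(2t+d)$. For large $N$, therefore, $\hat q_a$ is constant on each of the $J$ propensity cubes $C_j$. This is trivially true in (a).

Let $\bar\pi_j$ be the mean of $\pi_a$ on $C_j$, and let $w_j$ be the value of $1/\hat p_a$ there. Given the training data, the bias of this arm is
$$Q=\int\Big(\frac{\pi_a}{\hat p_a}-1\Big)r=\sum_j\Big(w_j-\frac1{\bar\pi_j}\Big)\int_{C_j}\pi_ar+\sum_j\int_{C_j}\Big(\frac{\pi_a}{\bar\pi_j}-1\Big)r.$$
On $C_j$, the function $\pi_a/\bar\pi_j-1$ has mean zero and size $O(J^{-s/d})$, while $r$ oscillates by $O(J^{-t/d})$. The second sum is thus $O(J^{-(s+t)/d})$.

By Chernoff's bound, all $n_j\gtrsim N/J$ outside an event of probability $O(1/N)$. On that exceptional event we use that $Q$ is bounded. Otherwise condition on the counts $n_j$ and on $\hat q_a$. The $n_{aj}$ are then independent $\operatorname{Bin}(n_j,\bar\pi_j)$ variables.

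By Hoeffding's inequality, clipping occurs with probability $O(e^{-cn_j})$. The unclipped weight is at most $n_j+2$. So (9) gives
$$|Ew_j-1/\bar\pi_j|\lesssim\nu J/N+1/N.$$
The clipped weight is a Lipschitz function of $n_{aj}/(n_j+1+\nu)$, so $\operatorname{Var}w_j\lesssim J/N$. Moreover,
$$\sum_j\Big|\int_{C_j}\pi_ar\Big|\le\Big(\int r^2\Big)^{1/2},\qquad\sum_j\Big(\int_{C_j}\pi_ar\Big)^2\le\frac1J\int r^2.$$
Combining these bounds,
$$E|Q|\lesssim J^{-(s+t)/d}+\delta\big(\nu J/N+N^{-1/2}\big)+1/N.$$
This is $O(N^{-1/2})$ under the conditions of (a), and $o(N^{-1/2})$ under those of (b).

It remains to control the fluctuation within the fold, whose summands are conditionally i.i.d. For IPW they are bounded, which proves (a). For DML, their differences from the oracle summands have conditional mean $Q$ and conditional second moment $\lesssim\int(\hat p_a-\pi_a)^2+\int r^2$. The bounds above show that this has expectation $o(1)$, which proves (b). ∎

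### Proof of Theorem 4

The uncalibrated claim is Theorem 3(a) with $s=t=1$.

After calibration, Assumption 1(ii) holds. Since $g_1=\pi_1$ and $g_0=1-\pi_0$,
$$R_1-R_0=\sum_a\mathbb E_N\frac{(\pi_a-p_a)^2}{p_a}+\mathbb E_N[\pi_1-p_1]-\mathbb E_N\Big[(\pi_0-p_0)\Big(\frac1{p_0}-1\Big)\Big].$$
By (2) and Lemma 1,
$$E\hat\theta-\theta\ge\|p_1-m\|^2-C\Gamma_p-CN^{-1/2}.$$
Both subtracted terms are $o(J/N)$. It suffices to show that $\|p_1-m\|^2\gtrsim J/N$.

Number the cells from left to right, and let $l=\lfloor c(J^3/N)^{1/2}\rfloor$ for a small constant $c>0$. Then $l\to\infty$ and $l=o(J)$. Fix a fold and an index $j\le J-l$. Let $\mathcal E_j$ be the event that $\hat p_1$ is at least as large on cell $j$ as on cell $j+l$.

This event depends on each training unit only through five categories: the two cells crossed with the two arms, and everything else. Exchanging the labels of the two cells changes the law of one unit's category by $O(J^{-1}(l/J)^2)$ in squared Hellinger distance. For the whole training sample the change is $O(Nl^2/J^3)=O(c^2)$. For small $c$, the total variation distance is therefore at most $1/2$. Under the exchanged law, $\mathcal E_j$ has probability at least $1-P(\mathcal E_j)$. Hence $P(\mathcal E_j)\ge1/4$.

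On $\mathcal E_j$, the calibrated score is also at least as large on cell $j$ as on cell $j+l$. The true score is larger on cell $j+l$, by at least $(l-1)/(2J)$. So $|p_1-m|\ge(l-1)/(4J)$ throughout at least one of the two cells.

The numbers of evaluation units in the two cells are independent of $\mathcal E_j$, and their minimum has mean $\gtrsim N/J$. Summing over $j\le J-l$ counts each cell at most twice. Therefore
$$\|p_1-m\|^2\gtrsim\frac1N\cdot J\cdot\frac NJ\cdot\Big(\frac lJ\Big)^2\asymp\frac JN.\qquad∎$$
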